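# Inverse Linear Programming Without the Full Rank Condition

Claude

*Autonomous unpublished manuscript*

**Summary.** In inverse linear programming the costs and the right hand side of a linear program are chosen from affine sets so that an optimal solution comes as close as possible to a target. Dempe and Lohse showed that local optimality can be verified in polynomial time if a full rank condition holds and the distance is differentiable. We replace their rank condition by a polynomial bound on the number of edges of the cones defined by subsets of the active constraints. This allows a rank defect proportional to the number of variables. For polyhedral norms, differentiability is not needed unless the target lies on one of finitely many hyperplanes. Our main result is a converse. Consider any constraint qualification which depends only on the primal constraints and survives the relaxation of active constraints and the addition of zero columns. Under a nonuniform, almost everywhere version of FPT $\neq$ W[P], it permits polynomial time verification in the Euclidean norm if and only if it bounds the number of edges by a polynomial.

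## 1 Introduction

Let $A\in\mathbb R^{m\times n}$ have full row rank and put $\Psi(b,c)=\operatorname{argmax}\{c^\top x: Ax=b,\ x\ge0\}$. Given affine sets $\mathcal B=\{b:Bb=\tilde b\}$ and $\mathcal C=\{c:Cc=\tilde c\}$, a target $x^0$ and a seminorm, we study the bilevel problem

$$\min\{f(x):=\|x-x^0\| :\ x\in\Psi(b,c),\ b\in\mathcal B,\ c\in\mathcal C\}. \tag{1}$$

As in [4], a feasible point $\bar x$ is *locally optimal* if no feasible $x$ near $\bar x$ has a smaller value, whatever parameters make $x$ feasible. We write $M=BA$ and $Z=\{i:\bar x_i=0\}$.

Dempe and Lohse [4, Theorem 2] determined the convex hull of the tangent cone of (1) under the full rank condition

$$\operatorname{span}\{A_i: i\notin Z\}=\mathbb R^m \tag{FRC}$$

on the columns of $A$. They deduced a polynomial time test for local optimality at points where $f$ is differentiable. We ask how far these two assumptions can be relaxed.

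Theorem 1 gives the convexified tangent cone at every feasible point. Theorems 2 to 4 turn this into an optimality test for any seminorm whose subdifferential at $\bar x$ is given by a linear system. Its running time is governed by a number of edges and by the dimension of a set of subgradients. The main work is the converse. By Theorem 5, once zero columns are appended to the constraint matrix, the set $\mathcal C$ can make any given Boolean circuit decide which minimal supports of descent directions are feasible. Under the complexity hypothesis (H) of Section 6, *every* family of cones with superpolynomially many edges therefore yields an intractable problem. This leads to the classification of constraint qualifications in Theorem 7.

Checking local optimality in linear bilevel programming is hard in general [15], and polynomial with one upper level variable [13]. Buchheim and Duer classify the feasibility problems of generalized inverse linear programs [2], and they prove fixed-parameter algorithms and W[P]-hardness in terms of the dimensions of the lower level [3]. These hardness proofs construct suitable constraint matrices, whereas we must work with whatever matrices a qualification admits. Our model for such a statement is Grohe's dichotomy for homomorphism problems [7]. Hard problems have also been embedded into arbitrary large set families in [10]. Having few edge directions is a known source of tractability in convex maximization [9]. Polynomial optimality tests at kinks under a linear independence condition are given in [6], and conditions of that type are shown to be generic in [1, 12].

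In statements on running times all data are rational, and $\ell$ is the length of the input. The input includes a rational system with

$$\partial f(\bar x)=\{g:\ \exists w:\ Pg+P'w\le h\}, \tag{2}$$

possibly after multiplying $f$ by a positive constant. For the $l_r$-norm with fixed $r\in\{1,2,\dots\}\cup\{\infty\}$ and $\bar x\ne x^0$, such a system can be written down in polynomial time. The case $\bar x=x^0$ is trivial.

## 2 Reformulation via Admissible Index Sets

Let $\bar x\ge 0$ satisfy $M\bar x=\tilde b$. We use the notation

$$K=K(M,Z)=\{d: Md=0,\ d_Z\ge0\},\qquad L=L(M,Z)=\{d: Md=0,\ d_Z=0\}.$$

For $d\in K$ we call $J(d)=\{i\in Z:d_i>0\}$ the *support* of $d$. For $J\subseteq Z$ let $K_J=\{d\in K:J(d)\subseteq J\}$, and let $\chi_J$ be the incidence vector of $J$.

**Definition 1.** *A set $J\subseteq Z$ is* admissible *if there are $c\in\mathcal C$ and $y$ such that $A^\top y-c$ is nonnegative and vanishes on $J$ and outside $Z$. It is a* descent set *if $f'(\bar x,d)<0$ for some $d\in K_J$. An inclusion-minimal descent set is called* critical.

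Subsets of admissible sets are admissible, and admissibility is decided by one linear system. The critical sets do not depend on $\mathcal C$.

**Lemma 1.** *The point $\bar x$ is feasible for (1) if and only if $\emptyset$ is admissible. In this case the feasible set coincides near $\bar x$ with $\bar x+T(\bar x)$, where*

$$T(\bar x)=\{d\in K: J(d)\text{ is admissible}\},$$

*and $\bar x$ is locally optimal if and only if no critical set is admissible.*

*Proof.* By linear programming duality, $x$ is feasible if and only if $x\ge0$, $Mx=\tilde b$ and $x^\top(A^\top y-c)=0$ for some $y$ and $c\in\mathcal C$ with $A^\top y\ge c$. If $x_i>0$ for all $i\notin Z$, this says exactly that $x-\bar x\in T(\bar x)$. The first two claims follow.

As $T(\bar x)$ is a cone and $f$ is convex, local optimality means that $f'(\bar x,\cdot)\ge0$ on $T(\bar x)$, that is, no descent set is admissible. Every descent set contains a critical set, which gives the last claim. □

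Thus $T(\bar x)$ is the tangent cone of [4].

**Lemma 2.** *A set $J\subseteq Z$ is not a descent set if and only if some $g\in\partial f(\bar x)$ satisfies $g^\top d\geq 0$ for all $d\in K_J$. The latter property of $g$ means that, for some $\mu$,*

$$(g-M^\top\mu)_j=0\quad\forall j\notin Z,\qquad (g-M^\top\mu)_j\ge0\quad\forall j\in J. \tag{3}$$

*Proof.* We have $f'(\bar x,d)=\max\{g^\top d:g\in\partial f(\bar x)\}$, so such a $g$ excludes descent. If there is none, strict separation of the compact convex set $\partial f(\bar x)$ from the dual cone of $K_J$ yields $d\in K_J$ with $f'(\bar x,d)<0$. By Farkas' lemma, (3) describes this dual cone. □

## 3 An Edge Formula for the Tangent Cone

A vector $e\in K$ is an *edge* if $J(e)$ is minimal among the nonempty supports of vectors in $K$. Let $E=E(M,Z)$ contain one edge for each such support. The following standard facts show that $E$ represents the extreme rays of the pointed cone $K/L$.

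**Lemma 3.** *Let $d\in K$.*

(a) *If $J(d)\neq\emptyset$, then $d$ is an edge if and only if the space $\{u_Z: Mu=0,\ u_{Z\setminus J(d)}=0\}$ has dimension one.*

(b) *$d\in L+\operatorname{cone}\{e\in E:J(e)\subseteq J(d)\}$, where $\operatorname{cone}\emptyset=\{0\}$.*

*Proof.* (a) If the dimension is one, no nonempty support is strictly contained in $J(d)$. Otherwise the space contains some $u_Z$ which has a positive component and is not proportional to $d_Z$. For the largest $t$ with $d-tu\in K$, the support of $d-tu$ is nonempty and strictly contained in $J(d)$.

(b) If $d\notin L$, choose $e\in E$ with $J(e)\subseteq J(d)$ and subtract from $d$ the largest multiple of $e$ which leaves a vector in $K$. The support shrinks, and induction applies. □

**Theorem 1.** *At every feasible point of (1),*

$$\operatorname{conv}T(\bar x)=L+\operatorname{cone}\{e\in E: J(e)\text{ is admissible}\}. \tag{4}$$

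*Proof.* Subsets of admissible sets are admissible, so Lemma 3(b) gives "$\subseteq$". Conversely, $L$ and the edges in (4) belong to $T(\bar x)$, and $\operatorname{conv}T(\bar x)$ is a convex cone. □

*Remark 1.* Let $\delta(M,Z)$ be the rank of $M$ minus the rank of its columns outside $Z$. This *rank defect* is the codimension of $\{u_Z:Mu=0\}$ in $\mathbb R^Z$. By Lemma 3(a), edge supports have at most $\delta+1$ elements.

Condition (FRC) implies $\delta=0$, so all edge supports are then singletons. With $I^0=\{j\in Z:\{j\}\text{ is not admissible}\}$, formula (4) becomes $\operatorname{conv}T(\bar x)=\{d\in K:d_{I^0}=0\}$. This is Theorem 2 of [4].

## 4 Optimality via Edges

Put $G=\partial f(\bar x)\cap L^\perp$. By Lemma 2, $G$ is empty exactly when $\emptyset$ is a descent set. Let $\pi$ be the orthogonal projection onto $\ker M$, and define

$$\kappa(\bar x)=\dim\pi(G),$$

with $\kappa(\bar x)=0$ if $G=\emptyset$. Differentiability of $f$ at $\bar x$ implies $\kappa(\bar x)=0$.

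**Theorem 2.** *Every critical set is a union of at most $\kappa(\bar x)+1$ edge supports. A feasible point with $\kappa(\bar x)=0$ is locally optimal if and only if*

$$f'(\bar x,d)\ge0\quad\forall d\in\operatorname{conv}T(\bar x). \tag{5}$$

*Proof.* If $G=\emptyset$, then $\emptyset$ is the only critical set, and both local optimality and (5) fail.

Let $G\ne\emptyset$ and let $J$ be critical. By Lemmas 2 and 3(b), the convex sets

$$\{g\in\pi(G):g^\top e\ge0\},\qquad e\in E,\ J(e)\subseteq J,$$

have no common point. They lie in an affine space of dimension $\kappa(\bar x)$. By Helly's theorem, some $\kappa(\bar x)+1$ or fewer of them have no common point. By Lemma 2 the union of the corresponding supports is a descent set, so it equals $J$.

Now let $\kappa(\bar x)=0$ and let $\bar x$ be locally optimal. For each edge $e$ in (4), Lemma 2 provides $g\in G$ with $g^\top e\ge0$. All elements of $G$ define the same linear form on $\ker M$. This form is therefore nonnegative on the cone (4), which proves (5). The converse follows from Lemma 1. □

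At a kink of $f$, condition (5) need not be necessary [4, Example 1]. The next result shows that this happens only for exceptional targets. It covers all feasible points at once, including the kinks.

**Theorem 3.** *Fix $A$, $B$, $\tilde b$ and the seminorm. There is a Lebesgue null set such that, for every $x^0$ outside it and every $\mathcal C$, all feasible points satisfy $\kappa(\bar x)=0$. For a polyhedral seminorm this set is contained in finitely many hyperplanes.*

*Proof.* For each $Z\subseteq\{1,\dots,n\}$ such that $X_Z=\{x:Mx=\tilde b,\ x_Z=0\}$ is nonempty, put

$$\varphi_Z(z)=\inf\{\|x-z\|:x\in X_Z\}.$$

This finite convex function is differentiable almost everywhere [11, Theorem 25.5]. For a polyhedral seminorm it is a maximum of finitely many affine functions, and hence differentiable outside finitely many hyperplanes. Let $x^0$ be a point of differentiability of all $\varphi_Z$.

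Take a feasible $\bar x$ with active set $Z$, so that $X_Z=\bar x+L$, and let $g\in G$. For all $x\in X_Z$ and all $z$,

$$\|x-z\|\ge\|\bar x-x^0\|+g^\top(x-\bar x)-g^\top(z-x^0)=\|\bar x-x^0\|-g^\top(z-x^0).$$

Setting $z=x^0$ gives $\varphi_Z(x^0)=\|\bar x-x^0\|$. The inequality then says that $-g\in\partial\varphi_Z(x^0)$. So $G$ has at most one element. □

To compute the edges we use the double description method [8]. Its cost is controlled by

$$\rho(M,Z)=\max\Big\{1,\ \max_{Y\subseteq Z}|E(M,Y)|\Big\}.$$

**Theorem 4.** *The generators in (4) can be computed in time $\rho(M,Z)^2\ell^{O(1)}$. Given (2), local optimality of a feasible point can be decided in time*

$$\big(\rho(M,Z)^2+(|E|+1)^{\kappa(\bar x)+1}\big)\,\ell^{O(1)}.$$

*Proof.* Start with $E(M,\emptyset)=\emptyset$ and add the elements of $Z$ one at a time. Suppose that $E(M,Y)$ is known, and let $Y'=Y\cup\{j\}$.

If some $d^0\in L(M,Y)$ has $d^0_j=1$, then

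$$\{d_{Y'}:d\in K(M,Y')\}=\{d_Y:d\in K(M,Y)\}\times\mathbb R_+ .$$

In this case take as candidates $d^0$ and the vectors $e-e_jd^0$ with $e\in E(M,Y)$.

Otherwise $L(M,Y')=L(M,Y)$. Take as candidates the $e\in E(M,Y)$ with $e_j\ge0$, and the vectors $e_je'-e'_je$ for $e,e'\in E(M,Y)$ with $e_j>0>e'_j$. If a nonnegative combination of old edges has a nonnegative $j$th component, its terms with negative $j$th component can be cancelled against terms with positive $j$th component. It is thus a nonnegative combination of candidates.

In both cases the $O(\rho^2)$ candidates lie in $K(M,Y')$ and generate it modulo $L(M,Y')$. So every edge support occurs among them. Keep the candidates which pass the test of Lemma 3(a), and remove repeated supports by sorting. For each remaining support $J$, recompute an edge by Gaussian elimination from

$$Md=0,\qquad d_{Y'\setminus J}=0,\qquad \sum_{i\in J}d_i=1.$$

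This keeps the encoding lengths polynomial in $\ell$ throughout. After $|Z|$ steps we have $E$, and one admissibility test per edge gives (4).

The number $\kappa(\bar x)$ is found in polynomial time by computing the affine hull of $\{(g,w):Pg+P'w\le h,\ g\in L^\perp\}$ and projecting it. For every union $J$ of at most $\kappa(\bar x)+1$ edge supports, including $J=\emptyset$, test whether $J$ is admissible and whether the system (2), (3) is infeasible. By Lemmas 1 and 2 and Theorem 2, $\bar x$ is locally optimal if and only if no $J$ has both properties. □

By Remark 1 we have $\rho\le n^{\delta+1}$, since $\delta(M,Y)\le\delta(M,Z)$ for $Y\subseteq Z$. In particular (FRC) gives $\rho\le n$. But $\rho$ can be small when $\delta$ is large.

*Example 1.* Consider a storage problem over $\tau$ periods with nonnegative purchases $p_t$, sales $q_t$ and stocks $v_t$:

$$p_t-q_t+v_{t-1}-v_t=b_t,\qquad t=1,\dots,\tau.$$

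Here $v_0=v_\tau=0$ and $b$ is fixed, so $M=A$ and $n=3\tau-1$. At $b=0$, $\bar x=0$ the rank defect is $\tau$.

The kernel of $A$ consists of the circulations in a path on $\tau$ nodes, each of which is joined to a hub by two arcs. This graph has $\tau+4\binom{\tau}{2}\le2\tau^2$ undirected cycles. Every circulation is a sum of cycle flows which agree with it in sign. Hence every edge support of $K(A,Y)$ is the intersection of $Y$ with a cycle, and $\rho(A,Z)\le2\tau^2$ for all $Z$. The test is polynomial at every point with bounded $\kappa$, however $\mathcal C$ couples the prices.

## 5 Prescribing the Admissible Critical Sets

Fix an $l_r$-norm as in the introduction. By *base data* we mean a rational triple $(M,\bar x,x^0)$ with $M\ne0$ and $\bar x\ge0$. Base data determine $Z$, $G$ and the critical sets.

Choose a row basis $A_0$ of $M$ and write $M=BA_0$. A *padded problem* is an instance of (1) in variables $(x,x')\in\mathbb R^{n+N}$ with

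$$A=(A_0\ \ 0),\qquad \mathcal B=\{b:Bb=M\bar x\}=\{A_0\bar x\},$$

with target $(x^0,0)$, the $l_r$-norm and any affine set $\mathcal C$. Since $\|(u,u')\|\ge\|(u,0)\|=\|u\|$, the direction $(d,0)$ is one of descent at $(\bar x,0)$ whenever $(d,d')$ is. So padding does not change the critical sets.

Two devices in the next proof are known. Zero columns can impose inequalities on parameters [2, Section 2], and circuits can be encoded by linear inequalities, as in [3]. The difficulty is to feed the circuit. A positive dual slack certifies that an index is *absent* from a support, but a general circuit also needs certificates of *presence*. We obtain them from minimality: an index of a critical set is certified by multipliers which show that descent is impossible without it.

**Theorem 5.** *Let base data with $\bar x\ne x^0$, $Z\ne\emptyset$ and $G\ne\emptyset$ be given, together with a Boolean circuit $\Phi$ whose inputs are indexed by $Z$. In polynomial time one can construct a padded problem in which $(\bar x,0)$ is feasible and a critical set $J$ is admissible if and only if $\Phi(\chi_J)=1$.*

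*Proof.* By De Morgan's laws we may assume that $\Phi$ consists of binary gates $\wedge$ and $\vee$ over the literals $u_i$ and $\neg u_i$, $i\in Z$, and contains no constants. Attach a variable $\gamma_v\ge0$ to each literal or gate $v$. Write $\alpha_i$ and $\beta_i$ for the variables of $u_i$ and $\neg u_i$. Impose

$$
\begin{aligned}
&\gamma_v\le\gamma_{v'},\quad\gamma_v\le\gamma_{v''}&&\text{if }v=v'\wedge v'',\\
&\gamma_v\le\gamma_{v'}+\gamma_{v''}&&\text{if }v=v'\vee v'',\\
&\gamma_v=1&&\text{if $v$ is the output.}
\end{aligned}\tag{6}
$$

Introduce $s\in\mathbb R^n$ with

$$s\ge0,\qquad s_j=0\quad\forall j\notin Z,\qquad \beta_i\le s_i\quad\forall i\in Z. \tag{7}$$

For every $i\in Z$ introduce vectors $g^i,w^i,\mu^i$ with

$$
\begin{aligned}
Pg^i+P'w^i&\le\alpha_ih,\\
(g^i-M^\top\mu^i)_j&=0&&\forall j\notin Z,\\
(g^i-M^\top\mu^i+s)_j&\ge0&&\forall j\in Z\setminus\{i\},
\end{aligned}\tag{8}
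$$

where $P,P',h$ come from (2) for the base data. After splitting free variables and adding slacks, (6)–(8) takes the form $Dz=a$, $z\ge0$. Here $z\in\mathbb R^N$, and the first $n$ components of $z$ are $s$. Define the affine set

$$\mathcal C=\{-(s,z):\ Dz=a,\ s=(z_1,\dots,z_n)\}.$$

The construction takes polynomial time. For $c=-(s,z)$ the dual slack is

$$A^\top y-c=(A_0^\top y+s,\ z). \tag{9}$$

Taking $y=0$, we see that $J\subseteq Z$ is admissible whenever (6)–(8) has a solution with $s_J=0$.

*Feasibility.* As $G\neq\emptyset$, Lemma 2 gives $(g,w,\mu)$ satisfying (2) and (3) with $J=\emptyset$. Use this triple for every $i$. Put all $\gamma_v=1$ and $s=\Lambda\chi_Z$. For large $\Lambda$ this solves (6)–(8). Hence $\emptyset$ is admissible and $(\bar x,0)$ is feasible.

*Accepted critical sets are admissible.* Let $J$ be critical with $\Phi(\chi_J)=1$. Let $\gamma_v$ be the truth value of $v$ on the input $\chi_J$. Then (6) holds, $\alpha=\chi_J$ and $\beta=\chi_{Z\setminus J}$.

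For $i\in Z\setminus J$ put $(g^i,w^i,\mu^i)=0$. For $i\in J$ the set $J\setminus\{i\}$ is not a descent set. So we can choose $(g^i,w^i,\mu^i)$ satisfying (2) and (3) with $J\setminus\{i\}$ in place of $J$. Finally put $s=\Lambda\chi_{Z\setminus J}$. The last line of (8) holds for $j\in J\setminus\{i\}$ by these choices. For large $\Lambda$ it also holds for $j\in Z\setminus J$, and so does (7). Since $s_J=0$, the set $J$ is admissible.

*Admissible critical sets are accepted.* Let $J$ be critical and admissible. Then some vector (9) is nonnegative, and its first block vanishes on $J$ and outside $Z$. In particular $z\ge0$, so $z$ represents a solution of (6)–(8). Choose $d\in K_J$ with $f'(\bar x,d)<0$. By minimality $J(d)=J$. Since $A_0d=0$,

$$s^\top d=(A_0^\top y+s)^\top d=0.$$

If $\beta_i>0$, then $s_i>0$. All terms of $s^\top d$ are nonnegative, so $d_i=0$ and $i\notin J$.

If $\alpha_i>0$, then $g^i/\alpha_i\in\partial f(\bar x)$, and therefore

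$$(g^i-M^\top\mu^i+s)^\top d=(g^i)^\top d\le\alpha_if'(\bar x,d)<0 .$$

By (7) and (8), only the $i$th term of the scalar product on the left can be negative. Hence $d_i\ne0$ and $i\in J$.

Thus every literal with a positive variable is true on the input $\chi_J$. By (6) and induction the same holds for every gate. The output variable equals one, so $\Phi(\chi_J)=1$. □

*Remark 2.* Every $c\in\mathcal C$ has the entry $-1$ in a zero column of $A$. So the standing assumption of [4], that $A^\top y=c$ has no solution with $c\in\mathcal C$, holds in these problems.

## 6 A Classification of Constraint Qualifications

Let $\mathrm{WSAT}_k$ be the problem of deciding whether a Boolean circuit accepts an input with exactly $k$ ones. With $k$ as parameter this is the defining complete problem of W[P], and it is NP-hard when $k$ is part of the input [5]. We use the following hypothesis.

**(H)** *For every $a$ there is a $k$ such that, for all sufficiently large $\sigma$, no Boolean circuit of size at most $\sigma^a$ decides $\mathrm{WSAT}_k$ on instances of length $\sigma$.*

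This is stronger than FPT $\ne$ W[P], because it concerns circuits and asks for hardness at all large lengths. We use this form because the families below need not be computable and may be complicated only at rare lengths.

The next lemma is a standard hashing argument, cf. [14].

**Lemma 4.** *Let $U\subseteq\{0,1\}^Z$ and $|U|\ge2^\nu$. There are maps $H_0,\dots,H_\nu:\{0,1\}^Z\to\{0,1\}^\nu$, affine over $\mathbb F_2$, with $\bigcup_tH_t(U)=\{0,1\}^\nu$.*

*Proof.* The values of a uniformly random affine map $H$ are uniform and pairwise independent. Fix $\xi\in\{0,1\}^\nu$ and let $X=|\{u\in U:H(u)=\xi\}|$. Its mean $\lambda$ is at least one, and $\mathbb EX^2\le\lambda+\lambda^2$. By the Cauchy–Schwarz inequality,

$$\Pr(X>0)\ge\frac{\lambda^2}{\lambda+\lambda^2}\ge\frac12.$$

So $\nu+1$ independent maps leave some $\xi$ uncovered with probability at most $2^\nu2^{-\nu-1}<1$. □

We first show that, if preprocessing is free, the number of critical sets decides tractability. This includes all kinks of the $l_1$- and $l_\infty$-norms.

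**Theorem 6.** *Assume (H), fix an $l_r$-norm, and let $\mathcal F$ be any family of base data. The following are equivalent.*

(a) *The number of critical sets is bounded on $\mathcal F$ by a polynomial in the encoding length.*

(b) *To each member of $\mathcal F$ one can attach a string of polynomial length so that a single polynomial time algorithm, given this string, decides local optimality of $(\bar x,0)$ in every padded problem of that member in which this point is feasible.*

*Proof.* If (a) holds, attach the list of critical sets and apply Lemma 1.

Suppose that (b) holds and (a) fails. Fix $k\geq 1$. For infinitely many $\sigma\ge\max\{k,2\}$ there is a member of length at most $\sigma$ with at least $\sigma^{2k}$ critical sets. As it has at least two critical sets, it satisfies $\bar x\ne x^0$, $Z\ne\emptyset$ and $G\ne\emptyset$. Put $\nu=k\lceil\log_2\sigma\rceil$, so that $2^\nu\le\sigma^{2k}$. Apply Lemma 4 to the incidence vectors of the critical sets.

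Let $\Gamma$ be an instance of $\mathrm{WSAT}_k$ of length $\sigma$. It has at most $\sigma$ inputs. Build a circuit $\Gamma'$ which reads its $\nu$ input bits as $k$ numbers, checks that they are distinct indices of inputs of $\Gamma$, and evaluates $\Gamma$ with exactly these inputs set to one. Put

$$\Phi(u)=\bigvee_{t=0}^{\nu}\Gamma'(H_t(u)).$$

By the covering property, $\Gamma$ is a yes-instance if and only if $\Phi$ accepts some critical set. By Theorem 5 and Lemma 1, this happens if and only if $(\bar x,0)$ is not locally optimal in the padded problem built from $\Phi$. The algorithm in (b) decides this.

Since $k\le\sigma$, the whole computation takes time polynomial in $\sigma$, with a polynomial independent of $k$. The member of $\mathcal F$, its string and the maps $H_t$ depend only on $k$ and $\sigma$, so they can be built into a circuit. Hence there is one constant $a$ such that every $\mathrm{WSAT}_k$ has circuits of size at most $\sigma^a$ for infinitely many $\sigma$. This contradicts (H). □

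*Remark 3.* Weaker hypotheses suffice for families of regular growth. Let $\eta(\sigma)$ be the largest number of critical sets of a member of length at most $\sigma$.

If $\log\eta(\sigma)/\log\sigma\to\infty$, the proof works for all large $\sigma$. Then (b) already contradicts the ordinary circuit version of FPT $\ne$ W[P]. If $\eta(\sigma)\ge2^{\sigma^\varepsilon}$ for some $\varepsilon>0$ and all large $\sigma$, we may take for $\Gamma'$ any circuit with at most $\sigma^\varepsilon$ inputs. Then (b) implies NP $\subseteq$ P/poly.

**Definition 2.** *A* stable constraint qualification *is a class $\mathcal Q$ of pairs $(M,Z)$, each consisting of a rational matrix and a set of column indices, such that for every $(M,Z)\in\mathcal Q$ with $n$ columns:*

(Q1) *$(M,Y)\in\mathcal Q$ for all $Y\subseteq Z$;*

(Q2) *$((M\ \ 0),\,Z\cup\{n+1\})\in\mathcal Q$.*

*It* holds *at a feasible point $\bar x$ of (1) if $(BA,Z)\in\mathcal Q$.*

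Property (Q1) makes the qualification persist at nearby points. Property (Q2) says that it is not destroyed by a variable which occurs in no equation.

The condition $\delta=0$ is an example. It follows from (FRC), and coincides with it when $B$ is the identity. Writing $\langle M\rangle\geq 2$ for the encoding length of $M$, we obtain further examples for $k=1,2,\dots$ from the *edge conditions*

$$\rho(M,Z)\le\langle M\rangle^k, \tag{EC$_k$}$$

since a zero column increases $\rho$ by at most one.

**Theorem 7.** *Let $\mathcal Q$ be a stable constraint qualification. Consider the following statements.*

(a) *$|E(M,Z)|$ is bounded on $\mathcal Q$ by a polynomial in $\langle M\rangle$. Equivalently, $\mathcal Q$ implies $(\mathrm{EC}_k)$ for some $k$.*

(b) *For every fixed $\kappa_0$, local optimality in (1) can be decided in polynomial time, for any seminorm given by (2), at all feasible points where $\mathcal Q$ holds and $\kappa(\bar x)\le\kappa_0$.*

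(c) *For the Euclidean norm and singleton sets $\mathcal B$, local optimality can be decided in polynomial time at all feasible points where $\mathcal Q$ holds.*

*Then* (a) $\Rightarrow$ (b) $\Rightarrow$ (c). *Under (H) all three are equivalent.*

*Proof.* The two forms of (a) agree by (Q1). Theorem 4 gives (a) $\Rightarrow$ (b). The Euclidean distance is differentiable at every $\bar x\ne x^0$, so (b) $\Rightarrow$ (c).

Assume (H) and (c). Pairs with $M=0$ or $Z=\emptyset$ have at most $n$ edges. To every other pair $(M,Z)\in\mathcal Q$ assign the base data

$$x^0=(1,\dots,1)^\top,\qquad \bar x=x^0-\chi_Z .$$

They have length $O(\langle M\rangle)$ and active set $Z$, and

$$f'(\bar x,d)=-|Z|^{-1/2}\sum_{i\in Z}d_i .$$

So every $d\in K\setminus L$ is a direction of descent, and the critical sets are exactly the edge supports. By (Q2), $\mathcal Q$ holds at $(\bar x,0)$ in every padded problem in which this point is feasible. Thus (c) yields statement (b) of Theorem 6 for this family, with empty strings. That theorem gives (a). □

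Theorem 7 classifies conditions on $BA$ and the active set. Assumptions which restrict $\mathcal C$, or which use $A$ and $B$ separately, lie outside its scope. Combining its unconditional part with Theorem 3 gives:

**Corollary 1.** *Fix $k$. For a polyhedral seminorm given by (2), local optimality can be decided in polynomial time at every feasible point satisfying $(\mathrm{EC}_k)$, provided that $x^0$ avoids finitely many hyperplanes which depend only on $A$, $B$, $\tilde b$ and the seminorm.*

The last example shows that the restriction on $\kappa$ in Theorem 7(b) cannot be dropped unless P = NP, even under (FRC).

*Example 2.* Let $\Gamma$ be a circuit with $q$ inputs, and let $2\le k\le q$. Take nonnegative variables $u_{ij}$ for $i\le k$, $j\le q$, and $v_i$ for $i<k$. Put $t_i=\sum_ju_{ij}$ and impose

$$v_i-k(t_i-t_k)=1,\qquad i=1,\dots,k-1.$$

Use the $l_1$-norm and the all-ones target. Let $\bar x$ be the point $u=0$, $v=(1,\dots,1)^\top$. It satisfies (FRC), and $\dim\partial f(\bar x)=k-1$. For a direction $d\in K$ with first block $u$,

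$$f'(\bar x,d)=-\sum_{i\le k}t_i+k\sum_{i<k}|t_i-t_k| .$$

If one of the $t_i$ vanishes, then each of them is at most $\sum_{i<k}|t_i-t_k|$, so $f'(\bar x,d)\ge0$. If all $t_i$ equal one, then $f'(\bar x,d)=-k$. The critical sets are therefore the sets which contain exactly one pair $(i,j)$ for each $i$. As edge supports are singletons here, the bound in Theorem 2 is attained.

Let $\Phi$ accept such a set if its $k$ indices $j$ are distinct and $\Gamma$ accepts the input with ones at these positions. Apply Theorem 5, and then change the target of each new variable from $0$ to $-1$. On the feasible set this only adds a constant to the objective, and it ensures $\kappa\le k-1$ in the resulting problem. Condition (FRC) still holds, and $(\bar x,0)$ fails to be locally optimal exactly when $\Gamma$ is a yes-instance of $\mathrm{WSAT}_k$.

Hence verification for the $l_1$-norm is coNP-hard under (FRC). Moreover, unless FPT = W[P], it cannot be done in time $\psi(\kappa)\,\ell^{O(1)}$ for any computable function $\psi$.
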